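\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rhat}{\widehat{\mathcal{R}}}
\newcommand{\dist}{\mathcal{Q}^w}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{\bf Stochastic Model Predictive Control without Unimodality or Symmetry
using Recentered Probabilistic Reachable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study stochastic model predictive control (MPC) of linear
systems with i.i.d.\ additive disturbances, where the nominal state is reset to
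the measurement whenever this is feasible. Such schemes are known to meet
chance constraints in closed loop if the disturbance is central convex unimodal
and the probabilistic reachable set (PRS) used for tightening is convex and
symmetric. We prove the same guarantee for every disturbance distribution and
every compact PRS, provided that the set is translated by a vector depending on
the time since the last reset. If the tube must stay fixed, a closed convex
symmetric PRS of level $p\ge 1/2$ keeps its level after scaling by $3$, or by
$2$ for symmetric disturbances. Both factors are optimal, and for $p<1/2$ no
factor works for all distributions. If the nominal state is interpolated
instead of reset, translation remains lossless for log-concave disturbances and
compact convex sets. For arbitrary disturbances and $p\ge 2/3$, the tripled set
then has level at least $\frac12\big(1+\sqrt{p(3p-2)}\big)$, which is optimal up
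to terms of order $(1-p)^3$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Tube-based model predictive control (MPC) plans a nominal trajectory under
tightened constraints and keeps the true state near it by
feedback~\cite{Mayne2005}. In the stochastic setting, the cross-section of the
tube is a probabilistic reachable set (PRS), which contains the predicted error
with a prescribed probability. Restarting the plan from the measured state lets
the controller react to what has actually happened. The decision to restart
depends on the disturbances, however, so the closed-loop error does not have
the distribution for which the PRS was computed.

Existing methods deal with this effect in different ways. \emph{Indirect
feedback}~\cite{Hewing2020} never resets the nominal state. It therefore
accommodates sample-based~\cite{HewingScenario}, sub-Gaussian~\cite{Ao2025} and
distributionally robust~\cite{Sun2026} disturbance descriptions, but its
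constraints ignore the measurements, which can be
conservative~\cite{Koehler2023}. \emph{Reconditioning}~\cite{Wang2021,Bartos2025}
updates the chance constraints online with the conditional probabilities
achieved by the previous plan, while in~\cite{Calafiore2026} a tube calibrated
for a finite mission absorbs the shift of the plan. We consider \emph{direct
feedback}, which uses the measured state if possible and the previous
prediction otherwise, an idea going back to~\cite{Farina2013}. Hewing and
Zeilinger~\cite[Thm.~3]{HZ2018} proved that the closed-loop error $e(k)$ and
the initially predicted error $e_k$ then satisfy
\begin{equation}\label{eq:HZ}
  \Pr(e(k)\in\R)\ \ge\ \Pr(e_k\in\R)
\end{equation}
if the disturbance is central convex unimodal and $\R$ is convex and symmetric.
K\"ohler and Zeilinger~\cite[Prop.~3]{KZ2022} extended~\eqref{eq:HZ} to
interpolation between the two initializations under the same assumptions, see
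also~\cite{Schlueter2022}, and showed by example that the symmetry of $\R$
cannot simply be dropped. These assumptions exclude all biased, skewed and
multimodal disturbances. A recent direct feedback scheme for sub-Gaussian
noise~\cite{Teutsch2026} gives a different type of guarantee, conditioned on
the last feasible measured state.

This paper extends~\eqref{eq:HZ} to arbitrary i.i.d.\ disturbances. The idea is
to move $\R$, $j$ steps after a reset, to the position where it contains $e_j$
with the largest probability. For any compact $\R$, the resulting tube contains
$e(k)$ with probability at least $\Pr(e_k\in\R)$ (Theorem~\ref{thm:main}).
Under the assumptions of~\cite{HZ2018} the best position is the origin, and we
recover~\eqref{eq:HZ}. If $\R$ is a PRS of level $p\ge1/2$, the translates can be
chosen inside $\R\oplus\R\oplus(-\R)$. This gives a distribution-free guarantee
for the unmodified controller of~\cite{HZ2018}, at the cost of scaling a convex
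symmetric PRS by $3$ (Corollary~\ref{cor:fixed}). With any smaller factor, that
controller can violate its constraints with probability arbitrarily close to
one.

Interpolation behaves differently. Theorem~\ref{thm:main} still covers it for
log-concave disturbances and compact convex sets, neither of which has to be
symmetric. For general disturbances, no universal scaling preserves the
probability level. We show that with $\epsilon=1-p$ the worst-case probability
of leaving the tripled set is $\epsilon+\epsilon^2/4+O(\epsilon^3)$
(Theorems~\ref{thm:interp} and~\ref{thm:sharp}).

Section~\ref{sec:prelim} describes the setting, and Section~\ref{sec:PRS}
introduces the centers of a PRS. The controller and its guarantees follow in
Section~\ref{sec:MPC}. Section~\ref{sec:examples} contains the examples that
prove optimality of the constants, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
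\label{sec:prelim}

\subsection{Notation}

As in~\cite{HZ2018}, $x(k)$ is a closed-loop quantity, $x_i$ a prediction $i$
steps ahead, and $x_i(k)$ such a prediction made at time $k$. We write $\oplus$
for the Minkowski sum, $y+\R$ for a translate, and
$\set{A}\ominus\set{B}=\{a \mid a+\set{B}\subseteq\set{A}\}$. Symmetry of sets
and distributions always refers to the origin. All sets are Borel. A set is
\emph{cylindrical} if it is the sum of a nonempty compact set and a linear
subspace. This class contains all nonempty compact sets, all closed slabs, and
all nonempty closed convex symmetric sets. We abbreviate
\[
  \Rhat:=\R\oplus\R\oplus(-\R)\supseteq\R .
\]
If $\R$ is cylindrical, so is $\Rhat$, which is therefore closed. If $\R$ is
convex and symmetric, then $\Rhat=3\R$.

\subsection{Considered System}

The system is
\begin{equation}\label{eq:system}
  x(k+1)=Ax(k)+Bu(k)+w(k),
\end{equation}
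with known initial state $x(0)\in\mathbb{R}^{n_x}$ and i.i.d.\ disturbances
$w(k)\sim\dist$. Unless stated otherwise, $\dist$ is arbitrary and need not
have a density or a mean. Given convex sets $\set{X}$ and $\set{U}$, we require
\begin{equation}\label{eq:chance}
  \Pr(x(k)\in\set{X})\ge p_x,\qquad \Pr(u(k)\in\set{U})\ge p_u
  \qquad\text{for all }k\ge0 .
\end{equation}
We fix a gain $K$ such that $A_K=A+BK$ is stable.

\subsection{Multivariate Unimodality}
\label{subsec:unimodality}

Two classes of distributions appear as special cases. The following facts can
be found in~\cite{Dharmadhikari1988}.

A distribution $\mu$ is \emph{log-concave} if
$\mu(\theta\set{A}\oplus(1-\theta)\set{B})\ge
\mu(\set{A})^\theta\mu(\set{B})^{1-\theta}$ for all nonempty closed sets
$\set{A},\set{B}$ and all $\theta\in(0,1)$. This holds whenever $\mu$ has a
log-concave density. A distribution is \emph{central convex unimodal} if it is
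a weak limit of mixtures of uniform distributions on symmetric convex bodies.
In that case $\mu(\theta y+\R)$ is non-increasing in $\theta\ge0$, for every $y$
and every convex symmetric $\R$. Each of the two classes is closed under linear
maps and convolution.

\section{Recentered Probabilistic Reachable Sets}
\label{sec:PRS}

The predicted error follows
\begin{equation}\label{eq:pred}
  e_{j+1}=A_Ke_j+w_j,\qquad e_0=0,\qquad w_j\sim\dist\ \text{i.i.d.}
\end{equation}

\subsection{Definitions}

\begin{definition}[PRS~\cite{HZ2018}]
A set $\R$ is a PRS of level $p$ if $\Pr(e_j\in\R)\ge p$ for all $j\ge0$.
\end{definition}

Taking $j=0$ shows that a PRS of positive level contains the origin.

\begin{definition}[Centers]
For a set $\R$, let
\[
  g_j(y):=\Pr(e_j\in y+\R).
\]
A \emph{$j$-step center} of $\R$ is a maximizer $c_j$ of $g_j$ over
$\mathbb{R}^{n_x}$.
\end{definition}

The value $g_j(c_j)$ is L\'evy's concentration function of $e_j$ for the shape
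$\R$~\cite{Hengartner1973}.

\subsection{Existence and Nestedness}

The next lemma collects standard properties of concentration functions. Its
first part is a distribution-free counterpart of the nestedness
in~\cite[Lem.~2]{HZ2018}.

\begin{lemma}\label{lm:basic}
With $w\sim\dist$, we have
\begin{equation}\label{eq:recursion}
  g_{j+1}(y)=\E\big(g_j(y-A_K^jw)\big),
\end{equation}
so that $\sup_y g_j(y)$ is non-increasing in $j$. A cylindrical set has a
$j$-step center for every $j$.
\end{lemma}

\begin{proof}
We can write $e_{j+1}=A_K^jw_0+e_j'$, where $e_j'$ is independent of $w_0$ and
distributed as $e_j$. This gives~\eqref{eq:recursion}. For compact $\R$, the
function $g_j$ is upper semicontinuous by Fatou's lemma and tends to zero at
infinity, so it attains its supremum. If $\R=\R_0\oplus\set{L}$ with $\R_0$
compact and $\set{L}$ a subspace, apply this argument to the projections of
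$e_j$ and $\R_0$ onto $\set{L}^\perp$.
\end{proof}

\begin{remark}
A half-space usually has no centers, since moving it outward keeps increasing
its probability. To apply our results to a one-sided constraint, one uses a
slab, which need not be symmetric.
\end{remark}

\subsection{Location of the Centers}

The centers can be localized from the PRS property alone.

\begin{lemma}\label{lm:location}
Let $\R$ be a cylindrical PRS of level $p\ge1/2$. Its centers can be chosen in
$\R\oplus(-\R)$. If $\R$ is also convex and $\dist$ is symmetric, they can be
chosen in $-\R$.
\end{lemma}

\begin{proof}
If $0$ maximizes $g_j$, choose $c_j=0$, which lies in both sets. Otherwise
$g_j(c_j)>g_j(0)\ge1/2$. The events $e_j\in c_j+\R$ and $e_j\in\R$ then
intersect, so $c_j\in\R\oplus(-\R)$. If $\dist$ is symmetric, the events
$e_j\in c_j+\R$ and $-e_j\in c_j+\R$ both have probability above $1/2$ and also
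intersect. For convex $\R$ this implies $0\in c_j+\R$.
\end{proof}

\section{Stochastic MPC using Recentered Reachable Sets}
\label{sec:MPC}

We write $x(k)=z(k)+e(k)$ with a nominal state $z(k)$, and apply
\begin{equation}\label{eq:input}
  u(k)=v(k)+Ke(k),
\end{equation}
where $v(k)$ is the nominal input.

\subsection{Error and Tube Dynamics}

Let $z_1(k)=Az(k)+Bv(k)$. Starting from $z(0)=x(0)$, the nominal state is
initialized as in~\cite{KZ2022,Schlueter2022} by
\begin{equation}\label{eq:init}
  z(k)=\theta(k)z_1(k-1)+(1-\theta(k))x(k),\qquad\theta(k)\in[0,1].
\end{equation}
An \emph{update rule} is any choice of $\theta(k)$, $k\ge1$, as a measurable
function of $w(0),\dots,w(k-1)$. It is a \emph{reset rule} if
$\theta(k)\in\{0,1\}$, where $\theta(k)=0$ is a reset. By~\eqref{eq:system},
\eqref{eq:input} and~\eqref{eq:init},
\begin{equation}\label{eq:error}
  e(k+1)=\theta(k+1)\big(A_Ke(k)+w(k)\big),\qquad e(0)=0 .
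\end{equation}

Given a set $\R$ with centers $c_j$, the tube planned at time $k$ has the
cross-sections $d_i(k)+\R$, $i\ge0$. Its offsets are updated with the same
weight as the nominal state:
\begin{equation}\label{eq:offset}
  d_i(k+1)=\theta(k+1)d_{i+1}(k)+(1-\theta(k+1))c_i,\qquad d_i(0)=c_i .
\end{equation}
Thus $d_i(k)$ is a convex combination of $c_i,\dots,c_{i+k}$. For a reset rule,
\begin{equation}\label{eq:age}
  d_i(k)=c_{i+a(k)},
\end{equation}
where $a(k)$ is the number of steps since the last reset, and time $0$ counts
as a reset.

\subsection{Stochastic MPC Formulation \& Conditional Update}

Let $\R_x$ and $\R_u$ be cylindrical PRS of levels $p_x$ and $p_u$, with centers
$c_j^x,c_j^u$ and offsets $d_i^x(k),d_i^u(k)$. For weights $Q_f,Q,R\succ0$, the
nominal problem is
\begin{equation}\label{eq:MPC}
\begin{aligned}
  \min_{z_i,v_i}\quad&\|z_N\|_{Q_f}^2+\sum_{i=0}^{N-1}
     \big(\|z_i\|_Q^2+\|v_i\|_R^2\big)\\
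  \text{s.t.}\quad&z_0=z(k),\qquad z_{i+1}=Az_i+Bv_i,\qquad z_N\in\set{Z}_f,\\
  &z_i+d_i^x(k)\in\set{X}\ominus\R_x,\\
  &v_i+Kd_i^u(k)\in\set{U}\ominus K\R_u,\qquad i=0,\dots,N-1,
\end{aligned}
\end{equation}
and $v(k)$ is the first input of its solution. The guarantees below use only
that this solution is feasible.

\begin{assumption}\label{ass:feas}
Problem~\eqref{eq:MPC} is feasible at $k=0$. The terminal set satisfies
$A_K\set{Z}_f\subseteq\set{Z}_f$, and
$z+c_j^x\in\set{X}\ominus\R_x$ and $K(z+c_j^u)\in\set{U}\ominus K\R_u$ for all
$z\in\set{Z}_f$ and $j\ge N$.
\end{assumption}

The conditional update of~\cite{HZ2018} is the reset rule
\begin{equation}\label{eq:rule}
  \theta(k)=\begin{cases}
  0&\text{if this makes~\eqref{eq:MPC} feasible},\\
  1&\text{otherwise}.\end{cases}
\end{equation}
Setting all centers and offsets to zero gives the controller of~\cite{HZ2018},
which we call the \emph{fixed-tube controller}. By~\eqref{eq:age}, the only
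additional online quantity under~\eqref{eq:rule} is a counter. Tightenings that
restart at a reset were already used in~\cite{Farina2013}. There the size of
the tube restarts, whereas here only its position does.

\subsection{Closed-loop Chance Constraint Satisfaction}

\subsubsection{Recentered Tubes}

\begin{theorem}[Recentered PRS for the Closed-Loop Error]\label{thm:main}
Let $\R$ have centers $c_j$, $j\ge0$, as is the case for every cylindrical set.
Let $e(k)$ and $d_i(k)$ follow~\eqref{eq:error} and~\eqref{eq:offset}. Suppose
that one of the following holds:
\begin{enumerate}
\item[(a)] $\theta$ is a reset rule, and $\dist$ is arbitrary;
\item[(b)] $\theta$ is any update rule, $\dist$ is log-concave, and $\R$ is
closed and convex;
\item[(c)] $\theta$ is any update rule, $\dist$ is central convex unimodal,
$\R$ is convex and symmetric, and the centers are chosen as $c_j=0$.
\end{enumerate}
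Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
  \Pr\big(e(k)\in d_0(k)+\R\big)\ \ge\ \Pr(e_k\in c_k+\R)\ \ge\ \Pr(e_k\in\R).
\end{equation}
\end{theorem}

Case (c) is the known result of~\cite{HZ2018,KZ2022}, and cases (a) and (b) are
new. The proof follows the comparison of successive predictions
in~\cite{HZ2018}, but lets the target set move at each update.

\begin{proof}
We first check that, for all $j$, all $y$ and every value $\theta$ that the
rule can take,
\begin{equation}\label{eq:mono}
  g_j\big(\theta y+(1-\theta)c_j\big)\ge g_j(y).
\end{equation}
For $\theta=1$ this is trivial, and for $\theta=0$ it is the definition of
$c_j$. This settles case (a). In case (b), the distribution of $e_j$ is
log-concave, and convexity of $\R$ gives
$\theta y+(1-\theta)c_j+\R=\theta(y+\R)\oplus(1-\theta)(c_j+\R)$. The left side
of~\eqref{eq:mono} is therefore at least
$g_j(y)^\theta g_j(c_j)^{1-\theta}\ge g_j(y)$. In case (c), the distribution of
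$e_j$ is central convex unimodal, and Section~\ref{subsec:unimodality} gives
$g_j(\theta y)\ge g_j(y)$. This also confirms that $0$ is a center.

Now fix $k$ and define, for $t=0,\dots,k$,
\[
  Y(t)=d_{k-t}(t)-A_K^{k-t}e(t),\qquad V(t)=g_{k-t}(Y(t)).
\]
Then $V(0)=g_k(c_k)$. Since $e_0=0$, the variable $V(k)$ is the indicator of
$e(k)\in d_0(k)+\R$. For $t<k$ and $j=k-t-1$, equations~\eqref{eq:error}
and~\eqref{eq:offset} give
\[
  Y(t+1)=\theta(t+1)\big(Y(t)-A_K^jw(t)\big)+(1-\theta(t+1))c_j .
\]
Hence $V(t+1)\ge g_j(Y(t)-A_K^jw(t))$ for every realization,
by~\eqref{eq:mono}. As $w(t)$ is independent of $Y(t)$,
identity~\eqref{eq:recursion} yields
\[
  \E(V(t+1))\ge\E\big(g_{j+1}(Y(t))\big)=\E(V(t)).
\]
Therefore $\E(V(k))\ge g_k(c_k)\ge g_k(0)$, which is~\eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:closedloop}
Under Assumption~\ref{ass:feas} and the update~\eqref{eq:rule},
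problem~\eqref{eq:MPC} is feasible at all times, and the closed loop
satisfies~\eqref{eq:chance}, whatever the distribution $\dist$. If $\dist$ is
log-concave and $\R_x,\R_u$ are convex, the same holds for every update rule
that selects a feasible $\theta(k)\in[0,1]$.
\end{corollary}

\begin{proof}
Suppose that~\eqref{eq:MPC} is feasible at time $k$. For $\theta(k+1)=1$ we have
$z(k+1)=z_1(k)$ and $d_i(k+1)=d_{i+1}(k)$. The shifted solution, extended by the
input $Kz_N$, is then feasible. For its last stage, this follows from
Assumption~\ref{ass:feas}, because $d_N(k)$ is a convex combination of centers
$c_j$ with $j\ge N$ and the tightened sets are convex. A feasible $\theta(k+1)$
thus always exists.

By the constraints for $i=0$, the event $e(k)\in d_0^x(k)+\R_x$ implies
$x(k)\in\set{X}$, and $e(k)\in d_0^u(k)+\R_u$ implies $u(k)\in\set{U}$.
Theorem~\ref{thm:main} now gives~\eqref{eq:chance}.
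\end{proof}

In nondegenerate cases, the centers are the only offsets for which the
comparison holds for all reset rules.

\begin{proposition}[Necessity of Centering]\label{prop:necessary}
Let $A_K$ be invertible and let $\dist$ have an almost everywhere positive
density. Use arbitrary vectors $c_j$ in~\eqref{eq:offset}. If the first
inequality in~\eqref{eq:main} holds for all $k$ and all reset rules, then $c_j$
is a $j$-step center for every $j\ge1$.
\end{proposition}

\begin{proof}
Let $k=j+1$ and $Y=c_{j+1}-A_K^jw(0)$. Reset only at time $1$, and only if
$g_j(Y)>g_j(c_j)$. The inequality then reads
$\E(\min\{g_j(Y),g_j(c_j)\})\ge\E(g_j(Y))$, so $g_j(Y)\le g_j(c_j)$ almost
surely. Since $Y$ has an almost everywhere positive density, $g_j\le g_j(c_j)$
almost everywhere. Finally, $g_j$ is continuous because $e_j$ has a density.
\end{proof}

\subsubsection{Fixed Tubes}

Theorem~\ref{thm:main} applies to every reset rule, including rules of
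controllers that never compute the centers.

\begin{corollary}[Distribution-Free Closed-Loop PRS]\label{cor:fixed}
Let $\dist$ be arbitrary and let $\R$ be a cylindrical PRS of level $p\ge1/2$.
For every reset rule and all $k\ge0$,
\[
  \Pr\big(e(k)\in\Rhat\big)\ge\Pr(e_k\in\R)\ge p .
\]
If $\dist$ is symmetric and $\R$ is convex, $\Rhat$ can be replaced by
$\R\oplus(-\R)$. For convex symmetric $\R$, the two sets are $3\R$ and $2\R$.
\end{corollary}

\begin{proof}
Choose the centers as in Lemma~\ref{lm:location}. By~\eqref{eq:age},
$d_0(k)+\R$ is contained in the stated set, and Theorem~\ref{thm:main}(a)
applies.
\end{proof}

Consequently, for $p_x,p_u\ge1/2$, the fixed-tube controller tightened by
$\Rhat_x$ and $\Rhat_u$ satisfies~\eqref{eq:chance} whenever
Assumption~\ref{ass:feas} holds for this tightening. No information about
$\dist$ is needed other than the PRS property, which makes the result
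applicable to sets certified from samples.

The comparison also holds jointly over time. To our knowledge, this is new even
under the assumptions of~\cite{HZ2018}.

\begin{theorem}[Joint Containment]\label{thm:joint}
Let $\R$ be cylindrical and $p_T=\Pr(e_k\in\R\ \forall k\le T)$. If
$p_T\ge1/2$, then for every $\dist$ and every reset rule,
\[
  \Pr\big(e(k)\in\Rhat\ \ \forall k\le T\big)\ge p_T .
\]
In case (c) of Theorem~\ref{thm:main}, this holds with $\R$ in place of $\Rhat$,
for every update rule and every value of $p_T$.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

\subsection{Interpolation under General Disturbances}

Without unimodality, \eqref{eq:mono} can fail for $0<\theta<1$. Shrinking an
error may prevent a later disturbance from canceling it. The resulting loss is
of second order.

\begin{theorem}[Interpolated Initial State]\label{thm:interp}
Let $\dist$ be arbitrary and let $\R$ be a convex cylindrical PRS of level
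$p=1-\epsilon\ge2/3$. For every update rule and all $k\ge0$,
\begin{equation}\label{eq:interp}
  \Pr\big(e(k)\in\Rhat\big)\ \ge\ \frac{1+\sqrt{p(3p-2)}}{2}
  \ =\ p-\frac{\epsilon^2}{4}-O(\epsilon^3).
\end{equation}
\end{theorem}

For $p=0.9$ and $p=0.95$, the bound exceeds $0.896$ and $0.949$, respectively.
It is a consequence of the following maximal inequality.

\begin{lemma}\label{lm:maximal}
Let $X_1,\dots,X_k$ be independent random vectors with partial sums
$S_0=0,S_1,\dots,S_k$. Let $\R$ be convex and cylindrical, with
$\Pr(S_j\in\R)\ge p\ge2/3$ for $j=0,\dots,k$. Then
\[
  \Pr\big(S_j\in\Rhat\ \ \forall j\le k\big)\ge\frac{1+\sqrt{p(3p-2)}}{2}.
\]
\end{lemma}

\begin{proof}
See Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Set $X_j=A_K^{j-1}w(k-j)$, so that $S_j$ is distributed as $e_j$. Let
$\pi_j=\theta(k)\theta(k-1)\cdots\theta(k-j+1)$ for $1\le j\le k$, and let
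$\pi_0=1$ and $\pi_{k+1}=0$. Solving~\eqref{eq:error} gives
\[
  e(k)=\sum_{j=1}^k\pi_jX_j=\sum_{j=0}^k(\pi_j-\pi_{j+1})S_j .
\]
The $\pi_j$ are non-increasing, so this is a convex combination of the $S_j$.
Since $\Rhat$ is convex, Lemma~\ref{lm:maximal} proves the claim.
\end{proof}

\begin{remark}
For a norm ball $\R$, Etemadi's inequality~\cite{Etemadi1985} bounds the
probability that some $S_j$ leaves $3\R$ by $3\epsilon$, and Ottaviani's
inequality~\cite{Ledoux1991} yields $\epsilon/(1-2\epsilon)$. The first-order
term in~\eqref{eq:interp} is thus obtainable by classical means.
Lemma~\ref{lm:maximal} adds the optimal second-order term. Its proof uses
Mantel's theorem on triangle-free graphs~\cite{Mantel1907}. The application of
such extremal results to sums of random vectors goes back to
Katona~\cite{Katona1969}.
\end{remark}

\section{Examples}
\label{sec:examples}

The following examples show that the constants in Corollary~\ref{cor:fixed} and
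the coefficient $1/4$ in Theorem~\ref{thm:interp} cannot be improved. All
probabilities are computed analytically, and they concern the state constraint
itself.

\begin{theorem}[Optimality]\label{thm:sharp}
Let $p\in(0,1)$, $\kappa\ge1$ and $\eta>0$. In each case below, there are a
system~\eqref{eq:system} with finitely supported $\dist$, a compact convex
symmetric PRS $\R$ of level $p$, a constraint set $\set{X}$ and a time $k$ such
that the fixed-tube controller with tightening $\set{X}\ominus\kappa\R$
satisfies Assumption~\ref{ass:feas} and has the stated property.
\begin{enumerate}
\item[(i)] If $\kappa<3$, then $\Pr(x(k)\in\set{X})\le\eta$
under~\eqref{eq:rule}. Here $\dist$ can be chosen with zero mean.
\item[(ii)] If $\kappa<2$, then $\Pr(x(k)\in\set{X})\le p^2+\eta$
under~\eqref{eq:rule}, with symmetric $\dist$.
\item[(iii)] If $p<1/2$, then $\Pr(x(k)\in\set{X})<p$ under~\eqref{eq:rule},
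however large $\kappa$ is.
\item[(iv)] If $p\ge1/2$ and $\theta(k)$ is the smallest feasible value in
$[0,1]$, then $\Pr(x(k)\in\set{X})\le p-(1-p)^2/4$, however large $\kappa$ is.
\end{enumerate}
\end{theorem}

The rest of this section proves the theorem.

\subsection{MPC Setup}

We take $A=0$, $B=I$, a nilpotent gain $K$, no input constraints, $x(0)=0$ and
$\set{Z}_f=\{0\}$. For a closed line segment $\set{Z}$ containing the origin, let
$\set{X}=\set{Z}\oplus\kappa\R$. Both summands are compact and convex, so
$\set{X}\ominus\kappa\R=\set{Z}$.

The nominal dynamics are $z_{i+1}=v_i$. The nominal problem is therefore
feasible exactly if $z(k)\in\set{Z}$, and its solution is $v_i=0$ for all $i$.
Hence
\[
  x(k+1)=Ke(k)+w(k),\qquad z(k)=(1-\theta(k))x(k),\qquad e(k)=\theta(k)x(k).
\]
Rule~\eqref{eq:rule} resets exactly when $x(k)\in\set{Z}$.

\subsection{The Factors Three and Two}

Let $m\ge2$ and $x=(s_1,\dots,s_{m+1},b_1,\dots,b_m)$. The gain shifts both
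registers,
\[
  Kx=(0,s_1,\dots,s_m,\ 0,b_1,\dots,b_{m-1}).
\]
The disturbance adds $w^s$ to $s_1$ and $w^b$ to $b_1$, where $w^s\in\{-1,1\}$
and $w^b\in\{-1,0,1\}$ are independent and $\Pr(w^b\ne0)=q$. The segment
$\set{Z}$ consists of the states with $|s_1|\le1$ and all other entries zero.
For linear functions $y_i$ specified below, let
\[
  \R=\{x \mid \|x\|_\infty\le1,\ |y_i(x)|\le1,\ i=1,\dots,m\}.
\]

Let $t$ be the first time with $w^b(t)\ne0$. Up to time $t$ the controller
resets at every step, so $e(t)=0$. It does not reset at the times
$t+1,\dots,t+m$, because $w^b(t)$ is then stored in the second register. If
$t\le m-2$, the index $j=m-t$ lies in $\{2,\dots,m\}$, and $x(m)$ has the entries
\begin{equation}\label{eq:entries}
  s_j=w^s(t),\qquad s_{j+1}=0,\qquad b_j=w^b(t).
\end{equation}
The event $t\le m-2$ has probability $1-(1-q)^{m-1}$. In both constructions,
$y_j$ vanishes on $\set{Z}$ for $j\ge2$, so that $|y_j|\le\kappa$ on $\set{X}$.

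\begin{proof}[Proof of (i)]
Let $w^s=1$, $w^b\in\{0,1\}$, $q=(1-p)/2$ and
\[
  y_i(x)=s_i-2s_{i+1}+2b_i .
\]
For the predicted error $e_j$, we have $y_i=-1+2b_i\in\{-1,1\}$ if $i<j$,
$y_i=1+2b_i$ if $i=j$, and $y_i=0$ if $i>j$. Thus $\R$ is a PRS of level
$1-q>p$. In closed loop, \eqref{eq:entries} gives $y_j(x(m))=3>\kappa$. Hence
$\Pr(x(m)\in\set{X})\le(1-q)^{m-1}$, which is below $\eta$ for large $m$.

To obtain zero mean, let $\bar w$ be the mean of this disturbance, and replace
the disturbance with probability $\rho$ by $-(1-\rho)\bar w/\rho$. Each $e_j$, as
well as $x(m)$, depends on at most $m+1$ disturbances. The probabilities above
therefore change by at most $(m+1)\rho$, and both strict inequalities persist
for small $\rho>0$.
\end{proof}

\begin{remark}
The two-point disturbance in this proof also shows the benefit of recentering.
Let $c_j$ have the single nonzero entry $s_{j+1}=-1$ for $1\le j\le m$, and let
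$c_j=0$ otherwise. Then $g_j(c_j)=1$ for all $j$. By Theorem~\ref{thm:main}, the
recentered set of the original size contains the closed-loop error almost
surely, while the fixed set $\kappa\R$ misses it at time $m$ with probability
close to one.
\end{remark}

\begin{proof}[Proof of (ii)]
Let $w^s$ and $w^b$ be symmetric, and let
\[
  y_i(x)=s_{i+1}+2b_i .
\]
For $e_j$, the condition $|y_i|\le1$ fails with probability $q/2$ if $i<j$, with
probability $q$ if $i=j$, and never if $i>j$. These events are independent.
Thus $\R$ is a PRS of level $(1-q)(1-q/2)^{m-1}$. Choose $q$ so that this level
equals $p$, which implies $q\to0$ as $m\to\infty$. In closed loop,
\eqref{eq:entries} gives $|y_j(x(m))|=2>\kappa$, and so
\[
  \Pr(x(m)\in\set{X})\le(1-q)^{m-1}\le(1-q/2)^{2(m-1)}=\frac{p^2}{(1-q)^2}.
\]
The right side tends to $p^2$.
\end{proof}

\subsection{Low Probability Levels and Interpolation}

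We now take $x\in\mathbb{R}^2$ with components $[x]_1,[x]_2$, and
$Kx=([x]_2,0)$. Let $M>2\kappa$ and $\R=[-1,1]\times[-M,M]$. The two components
of $w$ are independent, and $\set{Z}$ lies on the second axis. In both examples,
\[
  [x(2)]_1=[e(1)]_2+[w(1)]_1
\]
is a multiple of $M/2$, so $x(2)\in\set{X}$ requires $[x(2)]_1=0$.

\begin{proof}[Proof of (iii)]
Let $[w]_1$ be $0$ with probability $p$ and $M$ otherwise. Let $[w]_2$ be $-M$
with probability $p/(1-p)$ and $M$ otherwise. Then $\Pr(e_j\in\R)=p$ for all
$j\ge1$. Take $\set{Z}=\{0\}\times[-M,0]$. A reset occurs at time $1$ exactly if
$w(0)=(0,-M)$. It lowers the conditional probability of $[x(2)]_1=0$ from $1-p$
to $p$. Hence
\[
  \Pr(x(2)\in\set{X})\le p-\frac{p^2}{1-p}(1-2p)<p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iv)]
Choose $\delta\in(0,1/2]$ with $2\delta(1-\delta)=1-p$. Let $[w]_1=M$ and
$[w]_2=-M$, each with probability $\delta$, and let each be zero otherwise. Then
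$\Pr(e_1\in\R)=1-\delta\ge p$, and $\Pr(e_j\in\R)=(1-\delta)^2+\delta^2=p$ for
$j\ge2$. Take $\set{Z}=\{0\}\times[-M/2,0]$. The smallest feasible $\theta(1)$
gives $[e(1)]_2=-M/2$ if $w(0)=(0,-M)$, $[e(1)]_2=-M$ if $w(0)=(M,-M)$, and
$[e(1)]_2=0$ otherwise. Hence
\[
  \Pr(x(2)\in\set{X})\le(1-\delta)^2+\delta^3=p-\delta^2(1-\delta)
  \le p-\frac{(1-p)^2}{4}.\qedhere
\]
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

In the closed-loop analysis of resets, unimodality and symmetry serve only to
ensure that the PRS is optimally placed. Placing it explicitly gives the same
guarantee for all i.i.d.\ disturbances and all cylindrical sets, with unchanged
size and probability level. For a fixed closed convex symmetric tube of level
at least $1/2$, the optimal distribution-free scaling is $3$, and it is $2$ for
symmetric disturbances. With an interpolated initial state, the tripled tube
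incurs an additional worst-case risk of $\epsilon^2/4+O(\epsilon^3)$. We have
not determined the third-order term.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
For a sequence $y=(y_0,\dots,y_j)$, let
$G_j(y)=\Pr(e_i\in y_i+\R,\ i=0,\dots,j)$. Conditioning on $w_0$ gives
\begin{equation}\label{eq:jointrec}
  G_{j+1}(y_0,\dots,y_{j+1})=\mathbf{1}\{0\in y_0+\R\}\,
  \E\Big(G_j\big((y_{i+1}-A_K^iw)_{i=0}^j\big)\Big).
\end{equation}
The product of $j+1$ copies of $\R$ is cylindrical, so $G_j$ has a maximizer
$c^j=(c_0^j,\dots,c_j^j)$, as in Lemma~\ref{lm:basic}. If $p_T\ge1/2$, then
$G_j(0)\ge1/2$ for $j\le T$, and the argument of Lemma~\ref{lm:location} lets us
choose every $c_i^j$ in $\R\oplus(-\R)$. In case (c), the vector
$(e_0,\dots,e_j)$ is a sum of independent linear images of the $w_i$. It is thus
central convex unimodal, and we choose $c^j=0$. In both situations,
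\eqref{eq:mono} holds with $G_j$ and $c^j$ in place of $g_j$ and $c_j$.

Define offsets by $d_i(0)=c_i^T$ and
\[
  d_i(t+1)=\theta(t+1)d_{i+1}(t)+(1-\theta(t+1))c_i^{T-t-1},
  \qquad 0\le i\le T-t-1 .
\]
Let $Y_i(t)=d_i(t)-A_K^ie(t)$. Let $I(t)$ be the indicator of the event that
$e(s)\in d_0(s)+\R$ for all $s<t$, and let $V(t)=I(t)G_{T-t}(Y(t))$. As in the
proof of Theorem~\ref{thm:main}, with $j=T-t-1$,
\[
  V(t+1)\ge I(t+1)\,G_j\big((Y_{i+1}(t)-A_K^iw(t))_{i=0}^j\big).
\]
Here $I(t+1)=I(t)\mathbf{1}\{0\in Y_0(t)+\R\}$, and $w(t)$ is independent of
$(I(t),Y(t))$. Hence~\eqref{eq:jointrec} gives $\E(V(t+1))\ge\E(V(t))$, and
\[
  \Pr\big(e(t)\in d_0(t)+\R\ \ \forall t\le T\big)=\E(V(T))\ge G_T(c^T)\ge p_T .
\]
For a reset rule, $d_0(t)$ is one of the $c_i^j$, so $d_0(t)+\R\subseteq\Rhat$. In
case (c), $d_0(t)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:maximal}]
Let $\epsilon=1-p$, and let $\mu$ be the product distribution of
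$\omega=(X_1,\dots,X_k)$. Let $\tau(\omega)$ be the first index $j$ with
$S_j(\omega)\notin\Rhat$, or $\infty$ if there is none. Since $0\in\R$, we have
$\tau\ge1$. For $j=1,\dots,k$, define
\[
  \set{O}=\{S_k\notin\R\},\qquad
  \set{B}_j=\{\tau=j,\ S_k\in\R\},\qquad
  \set{G}_j=\{\tau>j,\ S_j\in\R,\ S_k\in\R\},
\]
and let $\beta_j=\mu(\set{B}_j)$. Then $\mu(\set{O})\le\epsilon$ and
\begin{equation}\label{eq:twobounds}
  \mu(\tau\le k)\le\epsilon+\sum_{j=1}^k\beta_j,\qquad
  \mu(\set{G}_j)\ge1-2\epsilon-\sum_{i<j}\beta_i .
\end{equation}
The second bound holds because a path with $S_j\in\R$, $S_k\in\R$ and $\tau\le j$
belongs to some $\set{B}_i$ with $i<j$. We claim that
\begin{equation}\label{eq:claim}
  \sum_{j=1}^k\beta_j\,\mu(\set{G}_j)\le\frac{\epsilon^2}{4}.
\end{equation}

\emph{Step 1: Exchanging increments.}
For a pair $(\omega,\omega')$, exchange all increments with index larger than
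$j$, and call the result $(\alpha,\alpha')$. This map is a measurable involution
that preserves $\mu\otimes\mu$. Let $\set{E}_j$ be the image of
$\set{B}_j\times\set{G}_j$. The first $j$ increments are unchanged, so
$\tau(\alpha)=j<\tau(\alpha')$ on $\set{E}_j$. The sets $\set{E}_j$ are therefore
disjoint, and their union $\set{E}$ is disjoint from its transpose. The
symmetric relation $\set{F}$, consisting of $\set{E}$ and its transpose, has
measure
\begin{equation}\label{eq:edges}
  f:=(\mu\otimes\mu)(\set{F})=2\sum_{j=1}^k\beta_j\,\mu(\set{G}_j).
\end{equation}
The exchange preserves the sum of the two endpoints, so
\begin{equation}\label{eq:sum}
  S_k(\alpha)+S_k(\alpha')\in\R\oplus\R
  \qquad\text{for all }(\alpha,\alpha')\in\set{F}.
\end{equation}

\emph{Step 2: $\set{F}$ is a triangle-free graph on $\set{O}$.}
Fix $\alpha$ with $\tau(\alpha)=j\le k$. Since $\Rhat$ is closed and convex,
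there is a linear function $\ell$ with
\[
  \ell(S_j(\alpha))>\sup\nolimits_{\Rhat}\ell=2\ell^+-\ell^-,
  \qquad\text{where }\ell^+=\sup\nolimits_\R\ell,\quad
  \ell^-=\inf\nolimits_\R\ell .
\]
In particular, $\ell^+$ and $\ell^-$ are finite. Let $(\alpha,\alpha')\in\set{E}$.
This pair arises from some $(\omega,\omega')\in\set{B}_j\times\set{G}_j$, and the
points $S_k(\omega)$, $S_j(\omega')$ and $S_k(\omega')$ lie in $\R$. Hence
\begin{align}
  \ell(S_k(\alpha))&=\ell(S_j(\alpha))+\ell(S_k(\omega'))-\ell(S_j(\omega'))
     >\ell^+,\nonumber\\
  \ell(S_k(\alpha'))&=\ell(S_j(\omega'))+\ell(S_k(\omega))-\ell(S_j(\alpha))
     <\ell^- .\label{eq:below}
\end{align}
This shows that $\set{F}\subseteq\set{O}\times\set{O}$.

Suppose that $\alpha,\alpha',\alpha''$ are pairwise related by $\set{F}$. Their
values of $\tau$ are distinct, and we may assume that $\tau(\alpha)$ is the
smallest. Then $(\alpha,\alpha')$ and $(\alpha,\alpha'')$ both lie in $\set{E}$.
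Since $\ell$ depends only on $\alpha$, \eqref{eq:below} gives
$\ell(S_k(\alpha')+S_k(\alpha''))<2\ell^-$. This contradicts~\eqref{eq:sum} for
the pair $(\alpha',\alpha'')$.

\emph{Step 3: Mantel's bound.}
We repeat the standard proof of Mantel's theorem for the measure $\mu$. Let
$D(\alpha)=\mu\{\alpha' \mid (\alpha,\alpha')\in\set{F}\}$, so that
$f=\int D\,d\mu$. Related points have disjoint neighborhoods in $\set{O}$, so
$D(\alpha)+D(\alpha')\le\epsilon$ on $\set{F}$. Integrating over $\set{F}$ gives
$2\int D^2d\mu\le\epsilon f$. Since $D$ vanishes outside $\set{O}$, the
Cauchy--Schwarz inequality gives $f^2\le\epsilon\int D^2d\mu$. Thus
$f\le\epsilon^2/2$, and~\eqref{eq:claim} follows from~\eqref{eq:edges}.

\emph{Step 4: Conclusion.}
For $\epsilon\le1/3$, the number
\[
  \beta^*=\tfrac12\Big(1-2\epsilon-\sqrt{(1-\epsilon)(1-3\epsilon)}\Big)\ge0
\]
satisfies $\beta^*(1-2\epsilon-\beta^*)=\epsilon^2/4$ and
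$1-2\epsilon-\beta^*>0$. We show by induction on $l$ that
$\sum_{j\le l}\beta_j\le\beta^*$, the case $l=0$ being trivial. If the bound holds
for $l-1$, then~\eqref{eq:twobounds} gives
$\mu(\set{G}_j)\ge1-2\epsilon-\beta^*$ for all $j\le l$. By~\eqref{eq:claim},
\[
  \sum_{j\le l}\beta_j\le\frac{\epsilon^2}{4(1-2\epsilon-\beta^*)}=\beta^* .
\]
Finally, \eqref{eq:twobounds} yields
$\mu(\tau>k)\ge1-\epsilon-\beta^*=\tfrac12\big(1+\sqrt{p(3p-2)}\big)$.
\end{proof}

\end{document}
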